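# Cuts Determine the Energy Cost of Universal Block-Coded Collection of Sparse Data in Sensor Networks

Claude

*Autonomous unpublished manuscript*

We study how long a network of $n$ sensors can deliver approximately sparse real-valued data to its sink when sensing, routing and coding may all be chosen freely. Collection must be *universal*: each data vector is approximated by $k$ of $N$ dictionary atoms, and the dictionaries may change over time and are revealed only after collection. Over a block of vectors, the root-mean-square error must be within a factor $\alpha\ge2$ of the best $k$-term error, up to a precision $2^{-b}$ with $b\ge\max\{\log n,11\log\alpha\}$. We assume error-free links, shared randomness and arbitrarily long blocks. On every network, we show that the optimal lifetime is determined within absolute constant factors by one condition: each set $U$ of sensors must export $b\min\{|U|,m\}$ bits per data vector, where $m=k+k\log(N/k)/\log\alpha$. The converse covers interactive and nonlinear protocols. The condition becomes exact, with $m=k$, when first $b$ and then $\alpha$ tends to infinity. Our protocol is not computationally efficient. We also show that sparse random sampling and hybrid compressive sensing can fall short of the cut bound by a factor $\Omega(\log m)$, and by $\Omega(m)$ when reception is free. Hybrid compressive sensing is within a constant factor of the bound on planar networks with equal sending and receiving costs.

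Additional Key Words and Phrases: Wireless sensor networks (WSNs), compressive sensing (CS), network lifetime, cut-set bound, network coding

## 1 INTRODUCTION

This article concerns the least energy with which a Wireless Sensor Network (WSN) can report sparse data. Compressive Sensing (CS) suits this task for two reasons. It is *stable*, since the data need only be close to sparse. It is also *universal*, since the sensors need not know the basis in which the data are sparse (Baraniuk et al. 2008). We ask for the longest lifetime that any protocol with these two properties can attain on a given network.

Most previous work fixes a form of aggregation and then optimizes the routes. Luo et al. (2009) introduced Compressive Data Gathering (CDG), in which every sensor forwards $m=O(k\log n)$ linear combinations. Luo et al. (2010) and Xiang et al. (2013) studied *hybrid CS*, in which raw readings travel until aggregation becomes cheaper. Yu and Baek (2017) studied Sparse Random Sampling (SRS), in which each measurement involves a random set of source nodes and is collected over its own Steiner tree. Their algorithm approximately maximizes the minimum residual energy in each round. These works compare a tree with other trees, and leave open how much is lost by the form of aggregation itself.

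Information theory supplies a benchmark that applies to all protocols. For lossless collection of discrete memoryless sources, cut conditions are necessary and sufficient (Barros and Servetto 2006; Ho et al. 2006). Feizi et al. (2010) combined such codes with CS for exactly sparse sources, and Nabaee and Labeau (2013) studied quantized network coding of near-sparse data. For function computation, Chattopadhyay and Rudra (2015) matched cut bounds up to polylogarithmic factors by embedding the network into trees. To our knowledge, no constant-factor characterization on arbitrary networks was known for stable recovery.

The two natural approaches both lose unbounded factors. Routing along trees can cost a logarithmic factor more than the cuts require (Goyal et al. 2011). Quantizing each reading and then coding losslessly is too sensitive to model error. With step size $\Delta$, an error of squared norm $m\Delta^2$ spread over all sensors changes about $\sqrt{nm}$ quantized readings, whereas we can afford to describe only about $m$.

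**Contributions:** For universal protocols with shared randomness and long blocks, we determine the optimal lifetime of every network of error-free links within absolute constants, provided that $\alpha\ge2$ and $b\ge\max\{\log n,11\log\alpha\}$ (Theorem 3.1). Links may be directed or broadcast, and energy costs and batteries are arbitrary. For large $\alpha$, we determine the leading constant as $b\to\infty$ (Theorem 3.2). The protocol, Networked Successive Denoising (NSD), conveys to the sink a sequence of ever less noisy copies of *all* readings. The sink denoises each copy and uses the result to decode the next one. Finally, we compare tree-based schemes with the cut bound (Theorems 6.1 and 6.2).

**Paper Organization:** Section 2 defines universal stable recovery. Section 3 formulates the problem and states the main results. NSD is described in Section 4 and analyzed, together with the converse, in Section 5. Section 6 treats tree-based schemes, and Section 7 concludes.

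## 2 UNIVERSAL STABLE RECOVERY

Let $V$ be the set of $n$ sensors. A *block* is a matrix $X\in[0,1]^{n\times T}$ whose columns $\mathbf x^{(1)},\dots,\mathbf x^{(T)}$ are data vectors. Sensor $v$ holds the row $X_v$. No distribution is assumed on $X$. Norms are Euclidean or Frobenius, and $\log$ has base 2.

Fix integers $1\le k\le N$. A *model* is a set

$$\Sigma=\{\mu+\Psi\mathbf c:\ \mathbf c\in\mathbb R^N\text{ has at most }k\text{ nonzero entries}\},$$

where the dictionary $\Psi\in\mathbb R^{n\times N}$ and the baseline $\mu\in\mathbb R^n$ are arbitrary. It is a union of $M:=\binom Nk$ affine subspaces, one for each support. The case $N=n$ includes sparsity in any basis, and $N=k$ gives the models of principal component analysis.

Each data vector has its own model $\Sigma_t$, as in systems where the sink keeps updating its basis (Quer et al. 2012). The model error of the block is

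$$\sigma^2:=\sum_{t=1}^T\operatorname{dist}(\mathbf x^{(t)},\Sigma_t)^2 .$$

*Definition 2.1.* Suppose that the models are given to the sink after all communication has ended. A protocol is $(\alpha,b)$-*stable* if, for every block and every sequence of models, the output $\hat X$ satisfies

$$\mathbb E\|\hat X-X\|^2\le\alpha^2\sigma^2+T4^{-b}. \tag{1}$$

The expectation is over the randomness of the protocol.

We use the following result on denoising.

**THEOREM 2.2 (LEUNG AND BARRON 2006).** *Let $L_1,\dots,L_M\subseteq\mathbb R^n$ be subspaces of dimension at most $k$, and let $\tau>0$. There is an estimator $\hat{\mathbf x}$ such that, for every $\mathbf x\in\mathbb R^n$ and $\mathbf y\sim N(\mathbf x,\tau^{-1}I)$,*

$$\mathbb E\|\hat{\mathbf x}(\mathbf y)-\mathbf x\|^2\le\min_i\operatorname{dist}(\mathbf x,L_i)^2+D/\tau,\qquad D:=k+4\ln M .$$

We apply this estimator to a model after subtracting $\mu$, and use $\mathbf y$ itself instead if $D>n$. We then clip the result to $[0,1]^n$. For $\mathbf x\in[0,1]^n$, the resulting *denoiser* has mean squared error at most

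$$\operatorname{dist}(\mathbf x,\Sigma)^2+\min\{D,n\}/\tau. \tag{2}$$

## 3 PROBLEM FORMULATION

The network consists of $V$, a sink $v_0$, and a finite set $\mathcal A$ of *links*. A link $a$ has one sender and a nonempty set of receivers. A bit sent on $a$ reaches all its receivers and costs each sensor $v$ the energy $w_a(v)\ge0$. Sensor $v$ has initial energy $I(v)>0$, and the energy of the sink is unlimited. We assume that every sensor can reach the sink and pays a positive cost for sending.

The model of Yu and Baek (2017) is the special case of an undirected graph in which both ends of an edge $l$ pay the same cost $w(l)$ for traffic in either direction. We call it the *symmetric model*.

A *protocol* has a block length $T$ and shared randomness $\omega$, independent of the data and the models. It runs for a finite sequence of slots, each assigned to a link as a function of $\omega$. The *view* of a node consists of $\omega$, its own readings, and the messages it has received. Each message is an arbitrary function of the sender's view.

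Messages must be self-delimiting: each lies in a prefix-free set of binary strings that every receiver can determine from its own view. This set may contain only the empty string. Thus feedback and data-dependent routes are allowed, but silence conveys no free information.

Let $\pi(v)$ be the supremum over $X$ of the expected energy that $v$ spends on a block, divided by $T$. The *lifetime* of the protocol is $\min_v I(v)/\pi(v)$, measured in data vectors. We wish to find

$$(\mathbf P)\qquad \Lambda^*(\alpha,b):=\sup\{\text{lifetime of an }(\alpha,b)\text{-stable protocol of any block length}\}.$$

For $U\subseteq V$, let $\delta(U)$ be the set of links with sender in $U$ and some receiver outside $U$. For real $m\ge1$, define

$$\mathcal Z(m):=\Big\{z\in\mathbb R_{\ge0}^{\mathcal A}:\ \sum_{a\in\delta(U)}z_a\ge\min\{|U|,m\}\ \text{ for all }U\subseteq V\Big\},$$

$$\Lambda(m):=\max_{z\in\mathcal Z(m)}\ \min_{v\in V}\ \frac{I(v)}{\sum_a w_a(v)z_a}.$$

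We call $\Lambda(m)$ the *cut bound*. Its reciprocal is the value of a linear program.

**THEOREM 3.1.** *Let $\alpha\ge2$, $b\ge\max\{\log n,11\log\alpha\}$, and*

$$m=k+\frac{k\log(N/k)}{\log\alpha}. \tag{3}$$

*Then, on every network,*

$$\frac1{75}\cdot\frac{\Lambda(m)}b\ \le\ \Lambda^*(\alpha,b)\ \le\ 132\cdot\frac{\Lambda(m)}b .$$

**THEOREM 3.2.** *For every $\epsilon\in(0,1]$ there is an $\alpha_0$, depending only on $\epsilon$ and $N/k$, such that on every network, for all $\alpha\ge\alpha_0$ and $b>3$,*

$$\frac{\Lambda(k)}{(1+\epsilon)^2\,(b+\log(4n\alpha_0/\epsilon))}\ \le\ \Lambda^*(\alpha,b)\ \le\ \frac{\Lambda(k)}{b-3}.$$

Both theorems are proved in Section 5.

The baseline $\mu$ is not essential to Theorem 3.1. It can be treated as one more atom, so each model with parameters $(k-1,N-1)$ lies inside a baseline-free model with parameters $(k,N)$. For $k\ge2$, the theorem therefore holds without baselines, with 264 in place of 132.

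## 4 PROPOSED ALGORITHM

The idea is to send a Gaussian perturbation of the readings. Suppose the sink has an estimate of $X$ with error $E$, and the perturbation has variance $1/\lambda$. Identifying the perturbed block then takes about $\lambda\|E\|^2/2$ nats. This cost is quadratic in the error, however the error is spread over the sensors.

We increase the precision in many small steps, called *levels*. At each level the sink has two estimates. The previous noisy copy bounds the cost of a set $U$ in proportion to $|U|$. Its projection onto the model bounds the cost of the whole network in proportion to $m$. Together they yield $\min\{|U|,m\}$.

Several ingredients are known. The layering follows successive refinement with side information (Steinberg and Merhav 2004) and the incremental Gaussian channel of Guo et al. (2005). Theis et al. (2022) used progressive channel simulation with a denoiser, for a single encoder that knows the denoiser. The quantizer is the Poisson representation of Li and El Gamal (2018), decoded in the spirit of Li and Anantharam (2021). The network code is the random code of Ahlswede et al. (2000).

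### 4.1 Basic Notions

The inputs are a real number $m>k$, a vector $z\in\mathcal Z(m)$, a precision $b\ge1$, and $\epsilon\in(0,1]$. Set

$$\eta=\frac\epsilon4,\quad \kappa=\frac{\eta(1+\eta)}2,\quad \kappa'=(1+\eta)\kappa,\quad m_1=\frac{m+k}2,\quad \theta=\frac{\ln M}{m-k},\quad d=\Big\lfloor\frac{4\theta}\eta\Big\rfloor .$$

Since $d+1>4\theta/\eta$ and $\kappa'm-\kappa m_1>\eta(m-k)/4$, we have

$$(d+1)(\kappa'm-\kappa m_1)>\ln M,\qquad (1+\eta)^d\le e^{4\theta}. \tag{4}$$

In the analysis of NSD, $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ with the network and these parameters fixed. They are uniform over blocks and models.

— *Levels.* Let $\tau_0=0$. For $j\ge1$, let $\tau_j=(\eta/n)(1+\eta)^{j-1}$ and $\lambda_j=\tau_j-\tau_{j-1}$. Let $J_0$ be the first index with $\tau_{J_0}\ge2n4^b$. There are $J=J_0+d$ levels.

— *Codebooks.* For each sensor and level, $\omega$ contains an independent Poisson process of unit intensity on $\mathbb R^T\times(0,\infty)$. Its points are called *labels*, and are named by their indices in a fixed enumeration.

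— *Scores.* Let $\varphi_j$ be the density of $N(0,\lambda_j^{-1}I_T)$. The score of a level-$j$ label $p=(y,\xi)$ relative to $u\in\mathbb R^T$ is $s_j(p\mid u)=\xi/\varphi_j(y-u)$.

— *Candidates.* A candidate of length $\ell$, where $0\le\ell\le J$, chooses one label for each sensor at each level $j\le\ell$. Let $Z^j$ be the matrix whose rows are the $y$-components of its level-$j$ labels. Its *noisy copies* are $Y^j=\tau_j^{-1}\sum_{i\le j}\lambda_iZ^i$.

— *Projections.* A *support sequence* selects one of the $M$ affine subspaces of each $\Sigma_t$. Given such a sequence, $P^j$ is obtained by projecting each column of $Y^j$ onto its selected subspace and clipping to $[0,1]^n$. We put $Y^0=P^0=0$.

### 4.2 Outline

**Step 1 (Quantize).** At each level $j$, sensor $v$ selects the label $p_v^j$ of least score relative to $X_v$. These labels form the *true candidate*.

**Step 2 (Mix).** Each level $j$ has its own $L=\lceil\sqrt T\rceil$ rounds of communication. The *state* of a node consists of its labels of levels $1,\dots,j$, if it is a sensor, and all it has received in earlier rounds of this level. In each round, each link $a$ whose sender is a sensor carries $\lfloor\kappa'Tz_a(\log e)/L\rfloor$ bits. These bits are a uniformly random function of the sender's state. The functions are part of $\omega$. They are independent across links, rounds and levels, and independent of the codebooks.

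**Step 3 (Decode).** A candidate with labels $\tilde p_v^j$ is *admissible* if, for some support sequence, each of its levels $j$ passes the following tests. The matrices $Y^{j-1}$ and $P^{j-1}$ are those of the candidate.

- **(T1)** $\ln s_j(\tilde p_v^j\mid Y_v^{j-1})\le\kappa T$ for every $v\in V$.
- **(T2)** $\sum_{v}\max\{0,\lceil\ln s_j(\tilde p_v^j\mid P_v^{j-1})\rceil\}\le\kappa m_1T$.
- **(T3)** Running level $j$ of Step 2 on the candidate reproduces what the sink received at that level.

The sink selects an admissible candidate of greatest length $\ell$.

**Step 4 (Denoise).** If $\ell>d$, the sink applies the denoiser with $\tau=\tau_{\ell-d}$ to each column of $Y^{\ell-d}$ and outputs the result. Otherwise it outputs 0.

The last $d$ levels are discarded because they serve to verify the earlier ones. This spreads the cost of guessing the supports over $d+1$ levels, and accounts for the denominator $\log\alpha$ in Equation (3).

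### 4.3 Properties of the Encoder

**LEMMA 4.1.** *Fix a sensor $v$ and a level $j$.*

*(a) For fixed $u$ and $r>0$, the expected number of labels with $s_j(p\mid u)\le r$ is $r$.*

*(b) The true label has $Z_v^j=X_v+G/\sqrt{\lambda_j}$ with $G\sim N(0,I_T)$. Its score $S$ relative to $X_v$ is exponential with mean 1. For every $u$,*

$$\ln s_j(p_v^j\mid u)=\ln S+\tfrac12\lambda_j\|X_v-u\|^2+\sqrt{\lambda_j}\,\langle G,X_v-u\rangle. \tag{5}$$

PROOF. The map $(y,\xi)\mapsto(y,\xi/\varphi_j(y-u))$ turns the codebook into a Poisson process of intensity $\varphi_j(y-u)\,dy\,dr$. Thus the scores form a unit-rate Poisson process with independent marks distributed as $N(u,\lambda_j^{-1}I_T)$. This gives (a) and the distributions in (b). Equation (5) follows by expanding $s_j(p_v^j\mid u)=S\,\varphi_j(Z_v^j-X_v)/\varphi_j(Z_v^j-u)$. □

Consequently, for the true candidate, the entries of $Y^j-X$ are independent $N(0,1/\tau_j)$ variables.

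**LEMMA 4.2.** *Fix the codebooks and two candidates of length $j$. Suppose their label histories differ at every sensor of a nonempty set $U$. Then the sink receives the same bits from both at level $j$ with probability at most*

$$\exp\big(-\kappa'T\min\{|U|,m\}+o(T)\big).$$

PROOF. See Appendix A. □

## 5 ALGORITHM ANALYSIS

We bound the traffic of NSD on each link, and then the traffic of an arbitrary protocol on each cut.

**THEOREM 5.1.** *Let $m>k$, $z\in\mathcal Z(m)$, $b\ge1$ and $\epsilon\in(0,1]$. With $\theta=(\ln M)/(m-k)$, define*

$$\alpha_m^2:=1+e^{4\theta}\Big(\frac{2k}{m-k}+8\theta\Big). \tag{6}$$

*For all sufficiently large $T$, NSD is $(\alpha_m,b)$-stable. On every input, it sends at most*

$$(1+\epsilon)\big(b+\log(4n\alpha_m/\epsilon)\big)\,z_a$$

*bits per data vector on link $a$.*

PROOF. See Appendix B. □

**THEOREM 5.2.** *Consider any $(\alpha,b)$-stable protocol. Let $R_a$ be the expected number of bits it sends on link $a$ per data vector when $X$ is uniform on $[0,1]^{n\times T}$. The following hold for every $U\subseteq V$.*

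*(a) $\sum_{a\in\delta(U)}R_a\ge(b-3)\min\{|U|,k\}$.*

*(b) If $\alpha\ge2$ and $b\ge11\log\alpha$, then $\sum_{a\in\delta(U)}R_a\ge\frac b{132}\min\{|U|,m\}$, with $m$ as in Equation (3).*

PROOF. See Appendix C. □

The same input distribution serves for all cuts. A protocol therefore cannot evade the bound by adapting its routes to the data.

PROOF OF THEOREM 3.1. For any stable protocol, Theorem 5.2(b) gives $132R/b\in\mathcal Z(m)$. Since $\pi(v)\ge\sum_aw_a(v)R_a$, the upper bound follows.

For the lower bound, let $m'=3k+8(\ln M)/\ln\alpha$. From $M\le(eN/k)^k$ and $\alpha\ge2$ we get $m'\le15m$. Hence $z\in\mathcal Z(m)$ implies $15z\in\mathcal Z(m')$. For $m'$ we have $\theta\le(\ln\alpha)/8$ and $2k/(m'-k)\le1$, so

$$\alpha_{m'}^2\le1+\sqrt\alpha\,(1+\ln\alpha)\le1+\alpha^{3/2}\le\alpha^2 .$$

Apply Theorem 5.1 to $m'$ and $15z$ with $\epsilon=1$. The assumptions on $b$ give $2(b+\log(4n\alpha))\le5b$. Thus link $a$ carries at most $75bz_a$ bits per data vector. □

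PROOF OF THEOREM 3.2. The upper bound follows from Theorem 5.2(a) in the same way. For the lower bound, take $z\in\mathcal Z(k)$ and apply Theorem 5.1 to $m'=(1+\epsilon)k$ and $(1+\epsilon)z$. Here $\theta\le\ln(eN/k)/\epsilon$, so $\alpha_{m'}\le\alpha_0$, where

$$\alpha_0^2=1+(eN/k)^{4/\epsilon}\,\frac{2+8\ln(eN/k)}{\epsilon}.\qquad\square$$

These arguments work link by link. Under the assumptions of Theorem 3.1, NSD can match any stable protocol within an absolute constant factor in the energy of *every sensor simultaneously*.

## 6 COMPARISON WITH TREE-BASED SCHEMES

We now consider schemes that collect an integer number $m$ of linear measurements per data vector. We count their traffic in words, each holding one reading or partial sum, and charge a word the cost of one bit. The resulting lifetimes are compared with $\Lambda(m)$. With words of $\Theta(b)$ bits, both sides are divided by $\Theta(b)$. Lifetimes again refer to expected energy.

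A *hybrid scheme* selects a tree containing the sink, called the backbone. Each sensor outside the backbone forwards its raw reading along a simple path that ends on first reaching the backbone. Each backbone sensor sends $m$ partial sums to its parent. This delivers $\mathbf A\mathbf x$ for any $m\times n$ matrix $\mathbf A$, and CDG is the case of a spanning backbone. Let $\Lambda_{\rm hyb}(m)$ be the best lifetime of a random mixture of hybrid schemes.

In *SRS* there are $m$ rounds. In each round, every sensor is independently a source with probability $s$. One word crosses each edge of a tree that joins the sources to the sink. We require $s\ge1/m$, so that each sensor is sampled at least once in expectation. Let $\Lambda_{\rm SRS}(m)$ be the best lifetime over all such $s$ and all rules for choosing the trees.

**THEOREM 6.1.** *In the symmetric model with $m\ge2$, we have $\Lambda_{\rm hyb}(m)=\Omega(\Lambda(m)/\log m)$. If the graph, including the sink, is planar, then $\Lambda_{\rm hyb}(m)=\Omega(\Lambda(m))$.*

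PROOF. See Appendix D. □

**THEOREM 6.2.** *For every sufficiently large $m$, there are undirected networks with unit batteries, unit sending costs and $\Lambda(m)=\Omega(1)$ on which both $\Lambda_{\rm hyb}(m)$ and $\Lambda_{\rm SRS}(m)$ are*

*(a) $O(1/\log m)$, in the symmetric model;*

*(b) $O(1/m)$, when reception is free.*

PROOF. See Appendix E. □

The constants in both theorems are absolute. In the symmetric model, the worst-case gap between hybrid CS and the cut bound is thus $\Theta(\log m)$. No choice of Steiner trees brings SRS within a constant factor of the bound on all networks.

## 7 CONCLUSION

For universal stable recovery with long blocks, and in the parameter range of Theorem 3.1, a single family of cut conditions determines the optimal lifetime of every network within absolute constants. On some networks, attaining this lifetime requires going beyond SRS and hybrid CS.

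NSD searches exhaustively, and it controls the total error of a block rather than that of each vector. We do not know whether a per-vector or computationally efficient protocol can attain the same bound on all networks. Our converse also relies on universality. A protocol designed for one fixed, known dictionary may need less energy.

## APPENDIXES

## A PROOF OF LEMMA 4.2

Run level $j$ on both candidates with the same random functions. Let $U_i$ be the set of nodes whose two states differ after $i$ rounds. Then $U\subseteq U_0\subseteq\dots\subseteq U_L$. If the sink receives the same bits in both runs, then $U_L\subseteq V$. At most $(L+1)^n$ such chains are possible, since a chain is determined by the round, if any, in which each sensor joins it.

Fix one chain. In at least $L-n$ rounds we have $U_i=U_{i-1}$. In such a round, every link of $\delta(U_{i-1})$ must map two different states to the same string. Given the earlier rounds, this has probability at most

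$$2^{|\mathcal A|}\exp\Big(-\frac{\kappa'T}L\sum_{a\in\delta(U_{i-1})}z_a\Big)\le2^{|\mathcal A|}\exp\Big(-\frac{\kappa'T}L\min\{|U|,m\}\Big).$$

Multiply over these rounds and sum over the chains. The claim follows because $L=\lceil\sqrt T\rceil$. □

## B PROOF OF THEOREM 5.1

*Traffic.* Since $\ln(1+\eta)\ge\eta/(1+\eta)$,

$$J\le2+\frac{1+\eta}\eta\ln\frac{2n^24^b}\eta+\frac{4\theta}\eta .$$

Link $a$ carries at most $J\kappa'(\log e)z_a$ bits per data vector, and

$$J\kappa'\log e\le(1+\eta)^3\Big(\eta\log e+b+\log n+\tfrac12\log\frac8\epsilon+2\theta\log e\Big).$$

We have $(1+\eta)^3\le1+\epsilon$ and $\eta\log e\le\frac12$. Also $\alpha_m^2\ge1+4\theta e^{4\theta}\ge e^{4\theta}$, so $2\theta\log e\le\log\alpha_m$. This proves the traffic bound.

For stability, fix the block and the models. Let $j^*$ be the largest $j\in\{1,\dots,J\}$ such that

$$\tau_{j-1}\sigma^2\le(m-k)T/2. \tag{7}$$

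It exists because $\tau_0=0$.

**LEMMA B.1.** *With probability $1-o(1)$, the first $j^*$ levels of the true candidate form an admissible candidate.*

PROOF. Test (T3) always holds. For each $t$, select the subspace of $\Sigma_t$ nearest to $\mathbf x^{(t)}$. For $j\ge1$, the squared column errors of $P^j$ are independent and lie in $[0,n]$. Their sum has mean at most $\sigma^2+kT/\tau_j$. By Chebyshev's inequality, with probability $1-o(1)$, for all $1\le j\le J$ and all $v$,

$$\|X_v-Y_v^j\|^2\le T/\tau_j+o(T),\qquad\|X-P^j\|^2\le\sigma^2+kT/\tau_j+o(T).$$

For $2\le j\le j^*$ we have $\lambda_j=\eta\tau_{j-1}$. With Equation (7), this gives

$$\tfrac12\lambda_j\|X_v-Y_v^{j-1}\|^2\le\tfrac\eta2T+o(T),\qquad\tfrac12\lambda_j\|X-P^{j-1}\|^2\le\tfrac\eta2m_1T+o(T). \tag{8}$$

These bounds also hold for $j=1$, because $\lambda_1\|X\|^2\le\eta T$.

Apply Equation (5) with $u=Y_v^{j-1}$ and with $u=P_v^{j-1}$. Both are independent of the level-$j$ codebooks. Given the earlier levels, the last term of Equation (5) is a centered Gaussian, and its variance is $O(T)$ whenever Equation (8) holds. This term and $\ln S$ are therefore at most $T^{2/3}$ with probability $1-o(1)$. Since $\kappa>\eta/2$, tests (T1) and (T2) are passed. □

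**LEMMA B.2.** *With probability $1-o(1)$, every admissible candidate, of any length $\ell$, agrees with the true candidate at all levels $j\le\ell-d$.*

PROOF. Fix a level $i\le J-d$ and a nonempty set $U$. Consider the candidates of length at least $i+d$ that are true below level $i$ and differ from the truth at level $i$ exactly on $U$. The number of pairs $(i,U)$ does not depend on $T$. It therefore suffices to show that, with probability $1-o(1)$, none of these candidates is admissible.

*Case 1: $|U|\le m$.* Such a candidate shares $Y^{i-1}$ with the truth, and its level $i$ is determined by its labels on $U$. By Lemma 4.1(a) and the independence of the codebooks, the expected number of choices passing (T1) is at most $e^{\kappa T|U|}$. Given the codebooks, each choice passes (T3) at level $i$ with probability at most $e^{-\kappa'T|U|+o(T)}$, by Lemma 4.2. The product is $o(1)$.

*Case 2: $|U|>m$.* Fix a support sequence. Condition on the codebooks below some level $j$, and fix a candidate of length $j-1$. A choice of level-$j$ labels passing (T2) has scores at most $e^{c_v}$, for some nonnegative integers $c_v$ with $\sum_vc_v\le\kappa m_1T$. By Lemma 4.1(a), the conditional expected number of such choices is at most

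$$(\kappa m_1T+1)^ne^{\kappa m_1T}=e^{\kappa m_1T+o(T)} .$$

Apply this successively to $j=i,\dots,i+d$, and sum over the $M^T$ support sequences. The expected number of extensions of the true first $i-1$ levels that pass (T2) through level $i+d$ is at most

$$M^Te^{(d+1)\kappa m_1T+o(T)}.$$

A state contains all earlier labels of its sensor. Hence an extension that differs from the truth on $U$ at level $i$ satisfies the hypothesis of Lemma 4.2 at each of the levels $i,\dots,i+d$. These levels use independent functions. The extension therefore passes (T3) at all of them with probability at most $e^{-(d+1)\kappa'mT+o(T)}$. By Equation (4), the product of the last two bounds is $o(1)$. □

By Equation (2) and Chebyshev's inequality, the following also holds with probability $1-o(1)$. For every $1\le j\le J$, denoising the true $Y^j$ gives squared error at most

$$\sigma^2+\min\{D,n\}T/\tau_j+o(T). \tag{9}$$

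Suppose this event and those of the two lemmas occur. Then $\ell\ge j^*$, and if $\ell>d$, the sink denoises the true $Y^{\ell-d}$.

If $j^*=J$, then $\ell-d=J_0$. By Equation (9), the squared error is at most $\sigma^2+\frac12T4^{-b}+o(T)$.

If $j^*<J$, then $\tau_{j^*}\sigma^2>(m-k)T/2$. Hence

$$\frac{e^{4\theta}DT}{\tau_{j^*}}\le\frac{2e^{4\theta}D}{m-k}\,\sigma^2=(\alpha_m^2-1)\sigma^2. \tag{10}$$

There are two possibilities:

— $j^*>d$. Then $\tau_{\ell-d}\ge e^{-4\theta}\tau_{j^*}$ by Equation (4). Equations (9) and (10) bound the squared error by $\alpha_m^2\sigma^2+o(T)$.

— $j^*\le d$. Then $\tau_{j^*}\le e^{4\theta}/n$. Equation (10) and $D\ge1$ give $nT\le\alpha_m^2\sigma^2$. Every output lies in $[0,1]^{n\times T}$, so its squared error is at most $nT$.

The exceptional events contribute $nT\cdot o(1)$ to the expectation. Thus $\mathbb E\|\hat X-X\|^2\le\alpha_m^2\sigma^2+\frac12T4^{-b}+o(T)$, which implies Equation (1) for large $T$. □

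## C PROOF OF THEOREM 5.2

Let $X$ be uniform and $U$ nonempty. Let $\Gamma$ be the concatenation, in order, of the messages sent on $\delta(U)$. From $\omega$, $X_{V\setminus U}$ and $\Gamma$, one can simulate all nodes outside $U$ slot by slot. The simulation knows where each message ends, because one of its receivers lies outside $U$.

Given $\omega$ and $X_{V\setminus U}$, the possible values of $\Gamma$ thus form a prefix-free set. For any $W\subseteq U$, write $C=(\omega,X_{V\setminus W})$. Then

$$T\sum_{a\in\delta(U)}R_a\ \ge\ H(\Gamma\mid\omega,X_{V\setminus U})\ \ge\ H(\Gamma\mid C)\ \ge\ \mathrm I(X_W;\Gamma\mid C), \tag{11}$$

where $\mathrm I$ denotes mutual information. The view of the sink is a function of $(C,\Gamma)$.

We also use the Gaussian maximum-entropy bound. If a vector can be estimated with mean squared error at most $\gamma^2$ per entry, on average over its entries, then its conditional differential entropy is at most $\frac12\log(2\pi e\gamma^2)\le\log\gamma+3$ per entry.

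*Part (a).* Take $|W|=\min\{|U|,k\}$, and let $\Psi$ contain the unit vectors of $W$. Let $\mu_t$ equal $\mathbf x^{(t)}$ outside $W$ and 0 on $W$. Then $\sigma=0$, and $\hat X$ is a function of $(C,\Gamma)$. By Equation (1), the differential entropy of $X_W$ given $(C,\Gamma)$ is at most $|W|T(3-b)$. Given $C$ alone it is 0. Now use Equation (11).

*Part (b).* We reveal the leading digits of the readings through the baseline, and force the sink to learn the next digit. This device is adapted from the lower bound of Do Ba et al. (2010) for a single encoder. Put

$$q=\lceil2\log\alpha\rceil+8,\qquad Q=2^q,\qquad g=\max\{1,\lfloor\log(N/k)/q\rfloor\}.$$

Then $q\le11\log\alpha\le b$. Since $\max\{1,\lfloor y\rfloor\}\ge(1+y)/3$ for $y\ge0$, we have $kg\ge m/33$.

Take $|W|=\min\{|U|,kg\}$, and split $W$ into at most $k$ groups of size at most $g$. If $g=1$, let $\Psi$ contain the unit vectors of $W$. Otherwise, let it contain every vector with entries in $\{0,\dots,Q-1\}$ that is supported on one group. This takes at most $kQ^g\le N$ columns. In both cases, every multiple of a vector in $\{0,\dots,Q-1\}^W$ is a combination of at most $k$ columns.

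Write $X_W=\sum_{j\ge1}B_jQ^{-j}$ in base $Q$. All digits are uniform, mutually independent, and independent of $C$. Fix $j\le\lfloor b/q\rfloor$. Let the baselines equal $X$ outside $W$ and $\sum_{i<j}B_iQ^{-i}$ on $W$. Then $\sigma^2\le|W|TQ^{-2j}$, and $\hat X$ is a function of $(C,\Gamma,B_{<j})$. Since $4^{-b}\le Q^{-2j}$, Equation (1) gives

$$\mathbb E\|\hat X_W-X_W\|^2\le(\alpha^2+1)|W|TQ^{-2j}.$$

Let $F$ be a fresh matrix of independent uniform $[0,1)$ entries. Then $Q^j(\hat X_W-\sum_{i<j}B_iQ^{-i})$ estimates $B_j+F$ with root-mean-square error at most $\sqrt{\alpha^2+1}+1\le2\alpha$ per entry. The conditional entropy of $B_j$ equals the conditional differential entropy of $B_j+F$. Therefore

$$H(B_j\mid C,\Gamma,B_{<j})\le|W|T(\log\alpha+4)\le|W|Tq/2 .$$

Since $H(B_j\mid C,B_{<j})=|W|Tq$, the chain rule yields

$$\mathrm I(X_W;\Gamma\mid C)\ge\lfloor b/q\rfloor\,|W|Tq/2\ge|W|Tb/4 .$$

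Finally, $|W|\ge\min\{|U|,m\}/33$, and Equation (11) completes the proof. □

## D PROOF OF THEOREM 6.1

Let $z$ attain $\Lambda(m)$, and let $y_l$ be its sum over the two directions of edge $l$. Put $\beta=1$ for planar graphs and $\beta=\log m$ otherwise. We need a mixture of hybrid schemes with expected load $O(\beta)y_l$ on each edge. There are finitely many schemes. By the minimax theorem and continuity, it suffices to find, for any positive edge lengths $\ell_l$, one scheme whose length-weighted load is $O(\beta)K$, where $K=\sum_l\ell_ly_l$.

We work in the shortest-path metric and use two known facts.

1. For every $\Delta>0$ there is a random partition into parts of diameter at most $\Delta$ with the following property. If the ball of radius $\Delta$ about an endpoint of $l$ has at most $m$ nodes, then $l$ is cut with probability $O(\beta\ell_l/\Delta)$. See Mendel and Naor (2007, Lemma 3.1) for general graphs, and Klein et al. (1993) for planar graphs.
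2. Suppose nonnegative edge values sum to at least 1 on every cut that separates terminals. Then some Steiner tree has length at most twice their length-weighted sum (Goemans and Williamson 1995).

Let $\rho(v)$ be the least radius at which the closed ball about $v$ contains the sink or at least $m$ sensors. The function $\rho$ is 1-Lipschitz.

*Bounding the radii.* For each integer power $r$ of 2, let $V_r=\{v:r\le\rho(v)<2r\}$. Let $L_r$ be the set of edges having an endpoint with $\rho\in[3r/4,9r/4)$. Take the random partition with $\Delta=r/4$.

A part $U$ that meets $V_r$ has fewer than $m$ sensors and excludes the sink. Its boundary edges therefore have total $y$-value at least $|U|$, and they all lie in $L_r$. Fact 1 applies to every edge of $L_r$. Summing over these parts and taking expectations gives

$$|V_r|\le O(\beta/r)\sum_{l\in L_r}\ell_ly_l.$$

Each edge lies in at most four sets $L_r$. Hence $\sum_v\rho(v)=O(\beta)K$.

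*Building the backbone.* We cluster and then connect, as in rent-or-buy network design (Karger and Minkoff 2000). Scan the nodes in nondecreasing order of $\rho$, starting with the sink. Make $v$ a *center* if no earlier center lies within distance $4\rho(v)$.

The balls of radius $\rho(c)$ about the centers $c$ are disjoint. Any two of them are separated by at least half the distance between their centers. Each ball other than that of the sink contains at least $m$ sensors.

Contract each ball to a terminal. Fact 2 applies to $y/m$ and gives a tree of length at most $2K/m$. Walk around this tree, and replace each stretch between consecutive terminals by a shortest path between their centers. The result contains a backbone of length at most $8K/m$ through all centers.

Each sensor $v$ is within distance $4\rho(v)$ of this backbone. The length-weighted load is thus at most $8K+4\sum_v\rho(v)=O(\beta)K$. □

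## E PROOF OF THEOREM 6.2

For SRS, mark each source independently with probability $1/(sm)$. In each round, the sensors are then marked independently with probability $1/m$, and the tree contains all marked sensors.

*Part (a).* We use an expander, following Goyal et al. (2011). Take a cubic graph on $n=2m^2$ sensors with edge expansion at least an absolute constant $h\in(0,1]$. Join a set $V_0$ of $m$ sensors to the sink.

A set $U$ with $|U|\le n/2$ has at least $h|U|$ boundary edges. A larger set has at least $|V_0\cap U|+h|V\setminus U|\ge hm$. So the constant vector $1/h$ lies in $\mathcal Z(m)$, and $\Lambda(m)=\Omega(1)$.

Let $r=\lfloor(\log m)/8\rfloor$, and measure distances in the cubic graph. A ball of radius $2r$ has at most $3m^{1/4}$ sensors. We show that both schemes send $\Omega(nr)$ words in expectation, which proves the claim.

A backbone with more than $n/\sqrt m$ sensors sends more than $n\sqrt m$ words. For a smaller backbone and large $m$, at least $n/2$ sensors are farther than $r$ from both the backbone and $V_0$. Each of their readings crosses at least $r$ edges.

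For SRS, at least $n/2$ sensors are farther than $r$ from $V_0$. Each of them is, with probability at least $1/(2m)$, the only marked sensor within distance $2r$ of itself. The radius-$r$ balls about such sensors are disjoint, and each contains $r$ edges of the tree. Each of the $m$ rounds therefore uses at least $nr/(4m)$ edges in expectation.

*Part (b).* Let $H$ be an $m$-regular graph of girth at least $2\lceil\log m\rceil+1$ (Erdős and Sachs 1963), with $n_H$ vertices. A subgraph of minimum degree at least 3 has more than $m$ vertices. Hence any set of at most $m$ vertices spans at most twice as many edges, and any $f$ edges touch at least $\min\{f/2,m\}$ vertices.

Place a sensor, called a *relay*, at each vertex and join it to the sink. Subdivide each edge of $H$ by a further sensor, called a *midpoint*. Put $z_a=3$ on the links from midpoints to relays and from relays to the sink, and $z_a=0$ elsewhere.

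Suppose $U$ has $i$ relays and $f$ midpoints. Each relay that lies in $U$, or is adjacent to a midpoint in $U$, accounts for a distinct link of $\delta(U)$ with $z_a=3$. There are at least

$$\max\{i,\min\{f/2,m\}\}\ge\tfrac13\min\{|U|,m\}$$

such relays. Thus $z\in\mathcal Z(m)$ and $\Lambda(m)\ge1/6$.

In a hybrid scheme, assign each midpoint to the first relay that its data reach. A relay is assigned at most $m$ midpoints. It sends at least as many words as it has assigned midpoints, whether or not it is on the backbone. There are $n_Hm/2$ midpoints, so the average relay sends at least $m/2$ words.

In a round of SRS, a given midpoint is marked and shares no relay with another marked midpoint with probability $m^{-1}(1-1/m)^{2m-2}\ge e^{-2}/m$. Each such midpoint forces a different relay to transmit. Over $m$ rounds, the average relay therefore sends at least $m/(2e^2)$ words in expectation. □
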